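# SHARP SPARSE ASYMPTOTICS FOR PENALIZED LIKELIHOOD IN CONTINGENCY TABLES OF ANY FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

The probabilities of a $d$-way table with $K$ cells, all of order $1/K$, are estimated by penalizing the squared local log cross-product ratios with weight $\beta$. Suppose that the sample size is of order $K$, that every side grows at least as a power of $K$, and that the true local log cross-product ratios are $O(1/K)$. For $d\ge3$, suppose also that the table is Hölder continuous apart from its main effects. The largest relative error tends to zero in probability for all such tables if and only if $(\log K)^2(\log\log K)^{2d-2}\ll\beta\ll K^2$. For $d\ge2$ and samples of size $O(K)$, without the assumptions on growth and continuity, an explicit $\beta$ attains the minimax rate whenever consistent estimation is possible. For $d=1$, the rate stated by Simonoff (1983) is shown to need a boundary term.

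*AMS subject classifications.* Primary 62G05; secondary 62H17, 62G20.

*Key words and phrases.* Multiway tables, maximum penalized likelihood, sparse consistency, local odds ratios, minimax rate.

## 1. Introduction.

A table with $K$ cells and $N$ observations is sparse if $N/K$ stays bounded as $K$ grows, a framework that goes back to Fienberg and Holland (1973). An estimator $\hat p$ of the cell probabilities $\boldsymbol\pi$ is *sparse consistent* if

$$\Delta=\max_i|\hat p_i/\pi_i-1|\to_p0.$$

Simonoff (1983), building on Good and Gaskins (1971) and Leonard (1973), studies the one-way estimator with penalty $\beta\sum\{\log(p_i/p_{i+1})\}^2$. He assumes that $N\asymp K$, that $\pi_i\asymp1/K$, and that the second differences of $\log\boldsymbol\pi$ are $O(K^{-2})$. His Theorem 2.2 states that

$$\Delta=O_p\{\beta^{-1/4}(\log K)^{1/2}+\beta K^{-2}\}\tag{1.1}$$

when $K^{4/3}(\log K)^{2/3}\ll\beta\ll K^2$. For multiway tables he proposes a penalty on the local cross-product ratios and leaves its consistency open. We know of no later proof.

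Related work is of three kinds. The first concerns explicit smoothers. Burman (1987), Hall and Titterington (1987), Dong and Simonoff (1994, 1995) and Aerts, Augustyns and Janssen (1997b) treat the summed squared error of kernel and local polynomial estimators. The closest successor to Simonoff's theorem is due to Aerts, Augustyns and Janssen (1997a), who obtain sparse consistency rates for local polynomial estimators under weaker conditions than his. These smoothers require the probabilities themselves, and hence the margins, to be smooth.

The second concerns penalized estimation of functions. Silverman (1982), Cox and O'Sullivan (1990) and Gu and Qiu (1993) give rates for log densities when the penalty has a fixed, finite-dimensional null space. In regression, Lin (2000) and Kalogridis (2026) give mean square rates for tensor product penalties. Eggermont and LaRiccia (2006) and Peng (2026) give uniform rates for penalized least squares.

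The third concerns models of growing dimension. Haberman (1977) treats unpenalized log-linear models with small expected counts. Lei, Bickel and El Karoui (2018) study single coordinates of an M-estimator through their sensitivity to the data, an idea that we also use.

Two things make the multiway problem difficult. Simonoff's proof rests on the positivity of an inverse matrix, which is lost when $d\ge2$. Also, at least $K^{1/2}$ parameters are unpenalized, so the square of their number is not small compared with $N$. We handle both by showing that a truncated version of the estimator concentrates about its own mean, and then locating that mean by a deterministic argument.

Section 2 treats tables with $N\asymp K$, $\pi_i\asymp1/K$, sides growing at least as a power of $K$, and local $d$-factor interactions $O(1/K)$. A Hölder condition is added when $d\ge3$. Consistency over this class holds exactly when

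$$\frac{\beta}{(\log K)^2(\log\log K)^{2d-2}}\to\infty\quad\text{and}\quad\frac{\beta}{K^2}\to0.\tag{1.2}$$

For $d=1$ this lowers Simonoff's requirement on $\beta$ from a power of $K$ to $(\log K)^2$, under a weaker smoothness assumption. Section 3 takes $d\ge2$ and $N=O(K)$, drops the growth and Hölder conditions, and gives a minimax choice of $\beta$. Section 4 shows that (1.1) is false without a boundary condition, and that with one it holds throughout (1.2).

## 2. Probability estimation.

### 2.1 *The model.*

Fix $d\ge1$ and a constant $M\ge2$. The table has sides $2\le K_1\le\dots\le K_d$ and $K=\prod K_r$ cells, and the counts $n$ are Multinomial$(N,\boldsymbol\pi)$. Products and functions of arrays are taken cell by cell.

Let $D_r$ be the $(K_r-1)\times K_r$ first difference matrix. Put $L_r=D_r'D_r$, $D=D_1\otimes\dots\otimes D_d$ and $L=D'D$. The entries of $D\log p$ are the local $d$-factor interactions. For $d=2$ they are the log cross-product ratios of adjacent rows and columns. Simonoff's maximum posterior estimator (MPE) maximizes

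$$\sum_i n_i\log p_i-\beta\sum_j(D\log p)_j^2,\qquad\beta>0,$$

over positive probability arrays. If there is no maximizer, we set $\Delta=\infty$. Write

$$\delta=N/K,\quad a=K\boldsymbol\pi,\quad\theta=\log a,\quad m=N\boldsymbol\pi,$$

$$t=2\beta/\delta,\quad h=t^{1/2}/K,\quad\ell=\log(e+t),\quad\sigma^2=\frac1\delta\left\{\frac1{K_1}+\frac{\ell^{d-1}}{(1+t)^{1/2}}\right\}.$$

Also let $A=\operatorname{diag}(a)$ and $G=(I+tL)^{-1}$, and let $e_j$ be the indicator of cell $j$. The maximum norm and its operator norm are written $\|\cdot\|$. We put $\|v\|_p^p=K^{-1}\sum|v_i|^p$ and $|v|_m^2=\sum m_iv_i^2$. Positive constants $C,c$ may change from line to line. They depend only on $d$ and $M$, and on a fixed $p$ or $\varepsilon$ where one appears.

**THEOREM 2.1.** *A positive array $\hat p$ is the MPE if and only if $\hat u=\log(\hat p/\boldsymbol\pi)$ satisfies*

$$m(e^{\hat u}-1)+2\beta L(\hat u+\theta)=n-m.\tag{2.1}$$

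*There is at most one solution.*

**PROOF.** As in Silverman (1982) and Simonoff (1983), consider the strictly concave function $\sum n_ix_i-N\sum e^{x_i}-\beta x'Lx$. Since $D$ annihilates constants, maximizing over a constant added to $x$ gives $\sum e^{x_i}=1$. Its maximizer is therefore $\log\hat p$, and (2.1) says that its gradient vanishes. □

### 2.2 *Sparse asymptotics.*

We use three conditions.

**(A1)** $M^{-1}\le a_i\le M$ for all $i$.

**(A2)** $\|D\theta\|\le M/K$.

**(A3)** $a_i=g_i\prod_r\alpha_r(i_r)$, where $g$ and the $\alpha_r$ take values in $[M^{-1},M]$ and $|g_i-g_j|\le M\max_r(|i_r-j_r|/K_r)^{1/M}$.

For $d=2$, (A2) is Simonoff's relation (4.3). For $d=1$ it follows from (A1) and his second difference condition, because the first differences then have mean $O(1/K)$ and range $O(1/K)$.

The main effects $\alpha_r$ need not be smooth. For $d\le2$, (A3) follows from (A1) and (A2) after enlarging $M$. When $d=1$, take $g=1$. When $d=2$, take $\log g_{ij}=\theta_{ij}-\theta_{i1}-\theta_{1j}+\theta_{11}$, which is a partial sum of $D\theta$.

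**THEOREM 2.2.** *Let $K\to\infty$ with $M^{-1}\le N/K\le M$ and $K_1\ge K^{1/M}$, and let $\beta$ be nonrandom.*

(a) *The MPE is sparse consistent for every sequence $\boldsymbol\pi$ satisfying* (A1)–(A3) *if and only if* (1.2) *holds. If the first condition in* (1.2) *fails, it is sparse consistent for no such sequence.*

(b) *Assume* (A1)–(A3) *and* (1.2), *so that $\sigma^2\asymp K_1^{-1}+\beta^{-1/2}(\log\beta)^{d-1}$. For each $\varepsilon>0$, with probability tending to one,*

$$\Delta\le C\{\sigma(\log K)^{1/2}+\beta^{1/2}K^{\varepsilon-1}\}.$$

*If $d\ge2$ or $\beta\le K^{2-\varepsilon}$, then also $\Delta\ge c\,\sigma(\log K)^{1/2}$ with probability tending to one.*

In particular, $\sigma(\log K)^{1/2}$ is the exact order of $\Delta$ whenever $\beta^{1/2}K^{\varepsilon-1}\le\sigma$.

The proof uses four lemmas on matrices, followed by three on the estimator. A *line* in direction $r$ is a set of $K_r$ cells differing only in coordinate $r$. Let $J_r$ average along such lines. For $S\subset\{1,\dots,d\}$, put $J_S=\prod_{r\in S}J_r$ and $Q_S=\prod_{r\in S}(I-J_r)$. The projection $Q=Q_{\{1,\dots,d\}}$ has the same null space as $D$.

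An *$S$-slice* is obtained by fixing the coordinates in $S$. Let $[v]_S$ be the largest root mean square of $v$ on an $S$-slice. Thus $[v]_\emptyset=\|v\|_2$ and $[v]_{\{1,\dots,d\}}=\|v\|$.

**LEMMA 2.3.** *For all $i$,*

$$(QG)_{ii}\le C\ell^{d-1}(1+t)^{-1/2},\qquad G_{ii}\le C\delta\sigma^2,\qquad\operatorname{tr}G^2\ge cN\sigma^2.$$

**PROOF.** The eigenvectors of $L$ are $\prod_r\cos\{\pi k_r(i_r-\frac12)/K_r\}$, $0\le k_r<K_r$, with eigenvalues

$$\prod_r4\sin^2(\pi k_r/2K_r)\asymp\prod_r(k_r/K_r)^2.$$

After normalization, their squared entries are at most $2^d/K$. The range of $Q$ is spanned by those with all $k_r\ge1$. The others have eigenvalue zero and form a fraction between $1/K_1$ and $d/K_1$ of the total.

A uniformly chosen index is $k_r=\lfloor K_rU_r\rfloor$, with $U_r$ independent and uniform on $(0,1)$. Always $k_r/K_r\le U_r$, and $k_r/K_r\ge U_r/2$ when $k_r\ge1$. All three bounds now follow because, for $j=1,2$,

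$$E\Big(1+t\prod U_r^2\Big)^{-j}=\int_0^1\frac{\log^{d-1}(1/s)}{(d-1)!\,(1+ts^2)^j}\,ds\asymp\frac{\ell^{d-1}}{(1+t)^{1/2}}.\qquad\square$$

**LEMMA 2.4.** *Let $2\le p<\infty$ and $h_*=\min(h,1)$.*

(a) *The operators $G$, $t^{1/2}DG$, $t^{1/2}GD'$ and $tDGD'$ have norm at most $C$ with respect to $\|\cdot\|_p$.*

(b) $\|Qv\|\le Ch_*^{-1/p}\log^{d-1}(e/h_*)\,(\|v\|_p+t^{1/2}\|Dv\|_p)$.

**PROOF.** (a) We use the lattice form of the Marcinkiewicz multiplier theorem. If $F$ is smooth and periodic, and $|\prod_{r\in S}(\xi_r\partial/\partial\xi_r)F|\le1$ on $[-\pi,\pi]^d$ for every $S$, including $S=\emptyset$, then convolution with symbol $F$ has norm at most $C(p,d)$ on $l^p(\mathbb Z^d)$. See Stein (1970, Chapter IV, Section 6) and, for the passage to $\mathbb Z^d$, Magyar, Stein and Wainger (2002, Proposition 2.1).

Extend arrays on the cells evenly about $\frac12$ and $K_r+\frac12$ in each coordinate. Extend arrays of differences oddly about $0$ and $K_r$. The four operators become convolutions acting on periodic arrays. Their symbols are $1,s,\bar s,|s|^2$, each divided by $1+|s|^2$, where $s=t^{1/2}\prod(e^{\mathrm i\xi_r}-1)$.

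Now $\xi_r\partial s/\partial\xi_r$ is $s$ times a bounded function of $\xi_r$ alone. The required derivatives are therefore bounded uniformly in $t$. The kernels are summable, so cutting off a periodic array outside a growing box transfers the bound to one period.

(b) In coordinate $r$, bisect $\{1,\dots,K_r\}$ repeatedly, as evenly as possible, until only single points remain. The intervals at level $k$ have length $\asymp2^{-k}K_r$. Let $W_{r,k}$ be averaging at level $k$ minus averaging at level $k-1$. Then $Q$ is the sum of the operators $W_k=\bigotimes_rW_{r,k_r}$ over indices with all $k_r\ge1$.

Put $s=\sum k_r$. An entry of $W_kv$ involves only a box of $\asymp2^{-s}K$ cells, and is at most $C$ times the mean of $|v|$ there. By summation by parts in each coordinate, it is also at most the sum of $|Dv|$ over the box. Hölder's inequality and $K=t^{1/2}/h$ give

$$\|W_kv\|\le C2^{s/p}\min(1,2^{-s}/h)(\|v\|_p+t^{1/2}\|Dv\|_p).$$

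At most $s^{d-1}$ indices have sum $s$. Summing over $s$ proves (b). □

The next bound requires no continuity of the weights. Its first step is the perturbation argument of Meyers (1963).

**LEMMA 2.5.** *There is $\gamma=\gamma(d,M)\in(0,\frac12)$ with the following property. If $B$ is diagonal with entries in $[1/(2M),2M]$, and $(B+tL)v=f_0+t^{1/2}D'f_1$, then*

$$\|v\|\le Ch_*^{\gamma-1/2}(\|f_0\|+\|f_1\|).$$

**PROOF.** Divide the equation by $2M$, which changes $t$ and $h$ by constant factors. We may then assume $0\le I-B\le(1-c)I$, and by scaling $\|f_0\|+\|f_1\|\le1$. We have

$$v=G\{f_0+t^{1/2}D'f_1+(I-B)v\}.$$

The norm of $G$ is at most $1$ for $p=2$ and at most $C$ for $p=4$. By Riesz–Thorin interpolation, there is $p=p(d,M)>2$ for which $G(I-B)$ has norm at most $1-c/2$. Lemma 2.4(a) gives first $\|v\|_p\le C$ and then $t^{1/2}\|Dv\|_p\le C$. By Lemma 2.4(b), for any fixed $0<\gamma<\frac12-\frac1p$,

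$$\|Qv\|\le Ch_*^{\gamma-1/2}.\tag{2.2}$$

It remains to bound $z=v-Qv$. Put $f=f_0-BQv$. The equation shows that $Bz-f$ is orthogonal to the null space of $D$.

Fix $S$ and let $y=Q_Sz$. Then $Q_{S^c}y=Qz=0$. The operator $Q_{S^c}$ acts within $S$-slices, so $y$ times the indicator of any $S$-slice lies in the null space of $D$. On every such slice, therefore,

$$\sum_iB_{ii}y_i^2=\sum_iy_i\{f_i-B_{ii}(z_i-y_i)\}.$$

The Cauchy–Schwarz inequality gives $[y]_S\le C(\|f\|+[z-y]_S)$. Next, $z-y$ is a signed sum of the $J_Uz$ with $\emptyset\ne U\subset S$, and $[J_Uz]_S\le[z]_{S\setminus U}$ by Jensen's inequality. Hence

$$[z]_S\le C\Big(\|f\|+\sum_{S'\subsetneq S}[z]_{S'}\Big).$$

Induction on $|S|$ yields $\|z\|\le C\|f\|$. Together with (2.2), this proves the lemma. □

**LEMMA 2.6.** *Under* (A1) *and* (A3), $\|(A+tL)^{-1}\|\le C\ell^C$.

**PROOF.** (1) The matrix $T_r=\operatorname{diag}(\alpha_r)^{-1}L_r$ has spectrum in $[0,4M]$. Let $\Gamma$ be the boundary of

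$$\Omega=\{|z|<\rho\}\cup\{|z|<8M,\ |\arg z|<\pi/(2d)\},\qquad\rho=c/(1+t).$$

Then $\int_\Gamma|dz|/|z|\le C\ell$. We claim that, for $z\in\Gamma$ and $q=\max(|z|^{1/2},1/K_r)$,

$$|(z-T_r)^{-1}_{xy}|\le C|z|^{-1}q\,e^{-cq|x-y|}.\tag{2.3}$$

We use the exponential weights of Combes and Thomas (1973). In this step $|\cdot|$ is the Euclidean norm. For every complex vector $\xi$,

$$\Big||D_r\xi|^2-z\sum_x\alpha_r(x)|\xi_x|^2\Big|\ge c\,\mathcal E(\xi),\qquad\mathcal E(\xi)=|D_r\xi|^2+|z||\xi|^2.$$

This holds when $|\arg z|\ge\pi/(2d)$ because of the angle between the two terms. It holds when $|z|=8M$ because $|D_r\xi|^2\le4|\xi|^2$.

Let $\{L_r-z\operatorname{diag}(\alpha_r)\}s=e_y$, and put $\xi_x=e^{\tau|x-y|}s_x$, where $\tau$ is a small multiple of $|z|^{1/2}$. Multiplying the equation by $e^{\tau|x-y|}\bar\xi_x$ and summing gives

$$|D_r\xi|^2-z\sum_x\alpha_r(x)|\xi_x|^2+O(\tau|\xi||D_r\xi|+\tau^2|\xi|^2)=\bar\xi_y.$$

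The error term can be absorbed, so $\mathcal E(\xi)\le C\|\xi\|$. On the other hand,

$$\|\xi\|^2\le|\xi|^2/K_r+2|\xi||D_r\xi|\le2q\,\mathcal E(\xi)/|z|.$$

Thus $\|\xi\|\le Cq/|z|$. This proves (2.3), since its exponential factor is bounded below when $q=1/K_r$. Consequently $\kappa_r(x,y)=\int_\Gamma|(z-T_r)^{-1}_{xy}|\,|dz|$ satisfies

$$\sum_y\kappa_r(x,y)\le C\ell,\qquad\kappa_r(x,y)\le C\ell/|x-y|\quad(x\ne y).\tag{2.4}$$

(2) Let $(A+tL)v=f$ with $\|f\|\le1$. Then $[v]_\emptyset\le M$. Fix $S\ne\emptyset$ and a value $x$ of the coordinates in $S$. Form $A_0$ from $A$ by replacing $g(y,\cdot)$ with $g(x,\cdot)$ on every $S$-slice $y$. Then

$$A_0^{-1}L=\Big(\bigotimes_{r\in S}T_r\Big)\otimes T.$$

Here $T$ acts on a slice. It is self-adjoint and nonnegative, with norm at most $C$, for the weights $g(x,\cdot)\prod_{r\notin S}\alpha_r$. It is a scalar if the slice is a single cell.

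For $z_r\in\bar\Omega$ and $s$ in the spectrum of $T$, we have $|1+ts\prod_{r\in S}z_r|\ge\frac12$. Indeed, if some $|z_r|\le\rho$, the second term has modulus at most $\frac12$, provided the constant in $\rho$ is small. Otherwise it has nonnegative real part. Cauchy's formula gives

$$(I+tA_0^{-1}L)^{-1}=\frac1{(2\pi\mathrm i)^{|S|}}\int_{\Gamma^S}\bigotimes_{r\in S}(z_r-T_r)^{-1}\otimes\Big(I+tT\prod_{r\in S}z_r\Big)^{-1}dz.$$

The block of this matrix from slice $y$ to slice $x$ thus has Euclidean operator norm at most $C\prod_{r\in S}\kappa_r(x_r,y_r)$. Apply this to

$$v=(I+tA_0^{-1}L)^{-1}A_0^{-1}\{f+(A_0-A)v\}.$$

Let $0<\zeta<1$. On slices with $|y_r-x_r|\le\zeta K_r$ for all $r\in S$, the entries of $A_0-A$ are at most $C\zeta^{1/M}$ in absolute value. On any other slice, $\kappa_r(x_r,y_r)\le C\ell/(\zeta K_r)$ for some $r$. The average over $y_r$ of the root mean squares of $v$ is at most $[v]_{S\setminus\{r\}}$. Using (2.4) and maximizing over $x$, we get

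$$[v]_S\le C\ell^d\Big(1+\zeta^{1/M}[v]_S+\zeta^{-1}\sum_{r\in S}[v]_{S\setminus\{r\}}\Big).$$

Take $\zeta=(2C\ell^d)^{-M}$, absorb the middle term, and induct on $|S|$. □

We now truncate the nonlinearity in (2.1). For $0<\eta\le\frac12$, let $\phi(x)=e^x-1$ on $[-\eta,\eta]$, continued outside this interval by its tangent lines. Then

$$\tfrac12\le\phi'\le2,\qquad|\phi'-1|\le2\eta,\qquad|\phi(y)-\phi(x)-\phi'(x)(y-x)|\le(y-x)^2.\tag{2.5}$$

Define $u=u(n)$ by

$$m\phi(u)+2\beta L(u+\theta)=n-m.\tag{2.6}$$

The left side is the gradient of a strongly convex function, so there is exactly one solution for any right side. If $\|u\|\le\eta$, Theorem 2.1 shows that the MPE exists and $\hat u=u$. Conversely, if the MPE exists and $\|\hat u\|\le\eta$, then $u=\hat u$. Put

$$\bar u=Eu,\qquad H=\delta^{-1}(A+tL)^{-1},\qquad w=H(n-m),\qquad R=u-\bar u-w.$$

**LEMMA 2.7.** *Assume* (A1) *and $\sigma^2\le c\eta$. Then $\operatorname{Var}u_i\le C\sigma^2$ and, for $|\lambda|\le c/\sigma^2$,*

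$$Ee^{\lambda(u_i-\bar u_i)}\le e^{C\lambda^2\sigma^2},\qquad Ee^{\lambda R_i}\le e^{C\eta^2\lambda^2\sigma^2}.$$

*The constants do not depend on $\eta$. If also $\sigma^2\log K\le c$, then*

$$P\{\|u-\bar u\|>C\sigma(\log K)^{1/2}\}\le2/K.\tag{2.7}$$

**PROOF.** (1) For an array $\omega$ with values in the range of $\phi'$, put $H^\omega=\{\operatorname{diag}(m\omega)+2\beta L\}^{-1}$. As quadratic forms, $H^\omega\le2M\delta^{-1}G$ and $H^\omega\operatorname{diag}(m)H^\omega\le2H^\omega$. Also $H^\omega\operatorname{diag}(m)$ has norm at most $2$ for $|\cdot|_m$, and

$$H^\omega-H=H^\omega\operatorname{diag}\{m(1-\omega)\}H.$$

Lemma 2.3 therefore gives

$$|H^\omega_{ij}|\le C\sigma^2,\qquad|H^\omega e_i|_m\le C\sigma,\qquad|(H^\omega-H)e_i|_m\le C\eta\sigma.\tag{2.8}$$

(2) Fix any array $n$ and let $v^j=u(n+e_j)-u(n)$. By the mean value theorem, $v^j=H^{\omega(j)}e_j$ for some array $\omega(j)$. Hence $\|v^j\|\le C\sigma^2$ and $|v^j|_m\le C\sigma$. We also need to bound

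$$V=\max_i\sum_jm_j(v_i^j)^2.$$

This does not follow directly from (2.8), because $\omega(j)$ depends on $j$.

Take $\omega=\phi'(u(n))$. By (2.5) and (2.6),

$$|v_i^j-H^\omega_{ij}|\le\sum_km_k|H^\omega_{ik}|(v_k^j)^2.$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $C\sigma^2\sum_km_k(H^\omega_{ik})^2(v_k^j)^2$. Summing over $j$ with weights $m_j$ gives

$$\sum_jm_j(v_i^j-H^\omega_{ij})^2\le C\sigma^4V.$$

Thus $V^{1/2}\le C\sigma+C\sigma^2V^{1/2}$. Since $\sigma$ is small, we obtain, uniformly in $n$,

$$V\le C\sigma^2,\qquad\sum_jm_j(v_i^j-H_{ij})^2\le C(\sigma^6+\eta^2\sigma^2)\le C\eta^2\sigma^2.\tag{2.9}$$

(3) We use a martingale bound of the Bernstein–Freedman type. Suppose that, for all $n$,

$$\max_j|F(n+e_j)-F(n)|\le b,\qquad\sum_jm_j\{F(n+e_j)-F(n)\}^2\le\nu.$$

Then

$$\operatorname{Var}F\le\nu,\qquad Ee^{\lambda(F-EF)}\le e^{\lambda^2\nu}\quad\text{for }|\lambda|\le1/(2b).\tag{2.10}$$

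To see this, write $n=\sum_{k=1}^Ne_{X_k}$ with independent $X_k$. The $k$th martingale difference of $F$ is the conditionally centered version of $E\{F(n)-F(n-e_{X_k})\mid X_1,\dots,X_k\}$. It is bounded by $2b$ and has conditional variance at most $\nu/N$. Now use $e^x\le1+x+x^2$ for $|x|\le1$.

By (2.8) and (2.9), we may apply (2.10) to $u_i$ and to $u_i-w_i$, with $b=C\sigma^2$. This gives the moment bounds. Markov's inequality with $\lambda=\pm(\log K)^{1/2}/\sigma$, summed over the cells, gives (2.7). □

**LEMMA 2.8.** *Assume* (A1), (A2), *$\sigma^2\le c\eta$ and $h\le1$.*

(a) $\|\bar u\|\le Ch^{\gamma-1/2}(\sigma^2+h)$.

(b) *Assume also* (A3), *and fix $0<\varepsilon<1$. There is a constant $C_1$ such that $\|\bar u\|\le C\ell^{C_1}(\sigma^2+h^{1-\varepsilon})$ whenever $\ell^{2C_1}(\sigma^2+h^{1-\varepsilon})\le c$.*

**PROOF.** Taking expectations in (2.6) gives

$$a\phi(\bar u)+tL(\bar u+\theta)=f,\qquad f=a\{\phi(\bar u)-E\phi(u)\}.\tag{2.11}$$

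By (2.5) and Lemma 2.7, $\|f\|\le C\sigma^2$. We may write $a\phi(\bar u)=B\bar u$ with $B$ as in Lemma 2.5. Since $tL\theta=t^{1/2}D'(t^{1/2}D\theta)$ and $\|t^{1/2}D\theta\|\le Mh$, that lemma proves (a).

For (b), let $b_0=G\theta-\theta=-tGL\theta$. Lemma 2.4(a) gives $\|b_0\|_p+t^{1/2}\|Db_0\|_p\le Ch$. Since $b_0=Qb_0$, Lemma 2.4(b) with $p$ large gives $\|b_0\|\le Ch^{1-\varepsilon}$. Let $C_1$ be the exponent in Lemma 2.6. Then

$$v_0=(A+tL)^{-1}(f-tL\theta)=b_0+(A+tL)^{-1}\{f+(I-A)b_0\}$$

has norm at most $\rho=C\ell^{C_1}(\sigma^2+h^{1-\varepsilon})$.

Consider the continuous map $v\mapsto v_0-(A+tL)^{-1}A\{\phi(v)-v\}$. If $\|v\|\le2\rho$, its image has norm at most $\rho+C\ell^{C_1}\rho^2\le2\rho$. By Brouwer's theorem it has a fixed point in this ball. That point solves the first equation in (2.11) with the same $f$, so by uniqueness it is $\bar u$. □

**LEMMA 2.9.** *Assume* (A1) *and $t\ge1$. There is $c_0>0$ such that, along any sequence with $x\to\infty$ and $x\le c_0\min\{\sigma^{-2},\log(N\sigma^2)\}$,*

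$$P(\Delta\ge c\,\sigma x^{1/2})\to1.$$

**PROOF.** The hypotheses imply $\sigma\to0$ and $N\sigma^2\to\infty$. The truncation level $\eta$ will be a small constant.

Since $Hm$ is the array of ones, $w_i=\sum_k(H_{iX_k}-1/N)$ and $\operatorname{Var}w_i=|He_i|_m^2-1/N$. The inequality $H\ge G/(M\delta)$ compares the ordered eigenvalues, so Lemma 2.3 gives

$$K^{-1}\sum_i\operatorname{Var}w_i\ge(c\operatorname{tr}G^2-1)/N\ge c\sigma^2.$$

Each variance is at most $C\sigma^2$, so at least $cK$ cells have $\operatorname{Var}w_i\ge c\sigma^2$. Choose the sign of $\lambda=\pm x^{1/2}/\sigma$ so that $\lambda\bar u_i\ge0$ on a set $\mathcal I$ containing at least half of these cells.

For small $c_0$, (2.8) gives $|\lambda H_{ij}|\le\frac12$. Since $e^y\ge1+y+y^2/3$ on $[-1,1]$,

$$Ee^{\lambda w_i}\ge e^{c_1x}\quad(i\in\mathcal I),$$

where $c_1>0$ does not depend on $\eta$. Let $Z_i=e^{\lambda w_i}/Ee^{\lambda w_i}$, and let $Z$ be the average of $Z_i$ over $\mathcal I$.

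We show that $Z\to_p1$. For a single observation $X$, put

$$\rho_{ik}=N\{E|H_{iX}H_{kX}|+E|H_{iX}|\,E|H_{kX}|\}\le C\sigma^2.$$

The covariance of $e^{\lambda H_{iX}}$ and $e^{\lambda H_{kX}}$ is at most $C\lambda^2\rho_{ik}/N$, and their means are bounded below. By independence of the observations,

$$EZ_iZ_k\le e^{C\lambda^2\rho_{ik}}\le1+C\lambda^2\rho_{ik}e^{Cx}.$$

Since $t\ge1$, we have $N\sigma^2\ge c/h_*$. Lemma 2.5 and the symmetry of $H$ give $K^{-1}\sum_i|H_{ij}|\le C(N\sigma^2)^{1/2-\gamma}/N$ for every $j$. Hence $K^{-2}\sum_{i,k}\rho_{ik}\le C\sigma^2(N\sigma^2)^{-2\gamma}$. For small $c_0$ it follows that

$$\operatorname{Var}Z\le Cxe^{Cx}(N\sigma^2)^{-2\gamma}\to0.$$

On $\mathcal I$ we have $\lambda w_i\le|\lambda|\|u\|-\lambda R_i$. Therefore

$$Z\le e^{|\lambda|\|u\|-c_1x}\,|\mathcal I|^{-1}\sum_{i\in\mathcal I}e^{-\lambda R_i}.$$

By Lemma 2.7, we can fix $\eta$ so that the last average has expectation at most $e^{c_1x/4}$. With probability tending to one, that average is at most $e^{c_1x/2}$ and $Z\ge\frac12$. Then $\|u\|\ge c\sigma x^{1/2}$. Finally, either $\hat u=u$ or $\Delta\ge1-e^{-\eta}$, and $\sigma^2x\le c_0$. Both cases give the result. □

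**PROOF OF THEOREM 2.2.** Here $t\asymp\beta$ and $(\log K)/K_1\to0$. The function $t^{1/2}/\ell^{d-1}$ is eventually increasing, and $\ell\asymp\log\log K$ when $t$ is of the order of the first denominator in (1.2). Thus the two conditions in (1.2) are equivalent, respectively, to $\sigma^2\log K\to0$ and $h\to0$.

*Sufficiency and the upper bound.* Take $\eta=\frac12$. We may assume $\varepsilon\le1/(2M)$. We have $t\to\infty$ and $\ell\le C\log K$, so $\ell^k\sigma\to0$ for every fixed $k$.

If $h\le K^{-\varepsilon}$, Lemma 2.8(b) applies with $\varepsilon/2$ and gives

$$\|\bar u\|\le o(\sigma)+C\ell^{C_1}h^{1-\varepsilon/2}.$$

If $h>K^{-\varepsilon}$, then $t^{1/2}\ge K^{3/4}$. Hence $\sigma^2\le CK^{-1/M}$ and $h^{-1/2}\sigma\to0$, and Lemma 2.8(a) gives

$$\|\bar u\|\le o(\sigma)+Ch^{1/2}.$$

In both cases $\|\bar u\|\to0$ and, since $h\ge1/K$, also $\|\bar u\|\le o(\sigma)+CK^\varepsilon h$. By (2.7), $\|u\|\le\eta$ with probability tending to one. On this event $\hat u=u$, which gives consistency and the upper bound.

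*The lower bound.* If $d\ge2$, then $N\sigma^2\ge K/K_1\ge K^{1/2}$. If $\beta\le K^{2-\varepsilon}$, then $N\sigma^2\ge cK^{\varepsilon/2}$. In either case apply Lemma 2.9 with $x=c\log K$.

*Necessity of the first condition.* If it fails, pass to a subsequence on which $\sigma^2\log K$ is bounded away from zero and $t$ either tends to infinity or is bounded.

If $t\to\infty$, then $\sigma\to0$ and $\log(N\sigma^2)\asymp\log K$. Lemma 2.9 with $x=c\min(\sigma^{-2},\log K)$ keeps $\Delta$ away from zero.

If $t$ is bounded, then consistency, (2.1) and (A2) would force $n_i-m_i\to_p0$ at the corner cell. This is impossible, because $m_i\ge M^{-2}$ and $P(n_i=0)=(1-\pi_i)^N\ge c$.

*Necessity of the second condition.* Let $\psi_i=\prod_r\cos\{\pi(i_r-\frac12)/K_r\}$. Then $L\psi=\lambda_\psi\psi$ with $\lambda_\psi\ge K^{-2}$. Multiplying (2.1) by $\psi/N$ and summing gives

$$\sum_i\pi_i\psi_i(e^{\hat u_i}-1)+t\lambda_\psi K^{-1}\sum_i\psi_i(\hat u_i+\theta_i)=O_p(N^{-1/2}).\tag{2.12}$$

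Take $\boldsymbol\pi\propto\exp(c\psi)$, which satisfies (A1)–(A3) for small $c$. Then $K^{-1}\sum\psi_i\theta_i=c2^{-d}$. Consistency therefore forces $h^2\le t\lambda_\psi\to0$. □

## 3. Applications.

In this section $d\ge2$ and only (A1) and (A2) are assumed. The interactions of order below $d$ may vary arbitrarily from cell to cell, subject to (A1). The shape of the table is unrestricted, and $N$ may be much smaller than $K$.

### 3.1 *Determining $\beta$.*

The relevant quantity is $\mu=NK_1/K$, the average count on a shortest line.

**THEOREM 3.1.** *Let $d\ge2$ and $K\to\infty$ with $N\le MK$. Let $\mathcal P$ be the class of tables satisfying* (A1) *and* (A2).

(a) *If $\mu/\log K\to\infty$ and $\beta=NK\mu^{-2}(\log\mu)^4$, then for all large $K$ the MPE satisfies*

$$\sup_{\mathcal P}P\{\Delta>C(\mu^{-1}\log K)^{1/2}\}\le2/K.$$

(b) *For all large $K$, the largest relative error of any estimator satisfies*

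$$\sup_{\mathcal P}P\big[\Delta\ge c\min\{1,(\mu^{-1}\log K)^{1/2}\}\big]\ge\tfrac12.$$

Thus the MPE is sparse consistent over $\mathcal P$ whenever any estimator is, and it then has the minimax rate. The choice of $\beta$ does not involve $M$. For equal sides, the required sample size is $N\gg K^{1-1/d}\log K$.

**PROOF.** (a) Here $h=2^{1/2}\mu^{-1}(\log\mu)^2\to0$ and $K_1\ge\mu/M\to\infty$. We first check that

$$K_1\ell^{d-1}/t^{1/2}\to0.\tag{3.1}$$

For $d\ge3$ this follows from $t^{1/2}\ge K/\mu\ge K_1^2/M$. For $d=2$, put $y=K_2/\mu\ge1/M$. Then $t^{1/2}=2^{1/2}K_1y(\log\mu)^2$ and $K_1\le y\mu$. Hence $\ell\le Cy\log\mu$, and the ratio in (3.1) is $O(1/\log\mu)$.

It follows that $\sigma^2\sim1/\mu$. Lemma 2.8(a) gives

$$\|\bar u\|\le Ch^{1/2+\gamma}=o(\sigma).\tag{3.2}$$

Now apply (2.7) with $\eta=\frac12$. Outside the exceptional event, $\hat u=u$.

(b) There are $K/K_1\ge K^{1/2}$ lines in direction 1. For each, form the table proportional to $1+s$ on that line and to $1$ elsewhere, where $s^2=\min\{1,(\log K)/(8\mu)\}$. These tables satisfy (A1) and $D\theta=0$. No estimate has relative error below $s/4$ for two of them.

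The Kullback–Leibler divergence of each from the uniform table is at most its chi-squared divergence, and so at most $s^2K_1/K$. For $N$ observations it is at most $s^2\mu\le\frac18\log K$. By Fano's inequality, any rule for identifying the line has average error probability at least

$$1-\frac{\frac18\log K+\log2}{\log(K/K_1)},$$

which is at least $\frac12$ for large $K$. □

### 3.2 *The approximate distribution.*

Let $n_{i,r}$ and $m_{i,r}$ be the observed and expected totals on the line through $i$ in direction $r$. Put

$$Y_i=\sum_{r=1}^d\Big(\frac{n_{i,r}}{m_{i,r}}-1\Big),\qquad s_i^2=\sum_{r=1}^d\frac1{m_{i,r}}.$$

To first order, the error in a cell comes only from these $d$ totals.

**THEOREM 3.2.** *Under the conditions of Theorem* 3.1(a), *for any sequence of tables in $\mathcal P$,*

$$\max_i|\hat p_i/\pi_i-1-Y_i|=o_p\{(\mu^{-1}\log K)^{1/2}\}.$$

*For any nonrandom sequence of cells, $(\hat p_i/\pi_i-1)/s_i$ converges in distribution to $N(0,1)$.*

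**PROOF.** Fix $i$. Let $\chi$ be the sum of the indicators of the $d$ lines through $i$, each divided by its $m_{i,r}$. Then $Y_i=\chi'(n-m)$, $L\chi=0$ and $\|\chi\|\le C\sigma^2$. The estimates below are uniform in $i$.

Suppose $v'H^{-1}v=1$, so that $\sum v_j^2\le v'G^{-1}v\le M/\delta$. By the Cauchy–Schwarz inequality, Lemma 2.3 and (3.1),

$$\|Qv\|^2\le(M/\delta)\max_j(QG)_{jj}=o(\sigma^2).$$

Any average of $v$ with weights $O(K_1^{-2})$ is $O(\delta^{-1/2}K_1^{-1})=o(\sigma)$. This applies to $J_Sv$ for $|S|\ge2$. Expanding $Q$ therefore gives $v=\sum_rJ_rv+o(\sigma)$ in the maximum norm.

Now take the $m$-weighted mean on the line through $i$ in direction $r$. The term $J_rv$ is constant there. For $r'\ne r$, the mean of $J_{r'}v$ is again an average of $v$ with weights $O(K_1^{-2})$. Summing over $r$ gives $\sum_jm_j\chi_jv_j=v_i+o(\sigma)$, that is,

$$(He_i-\chi)'H^{-1}v=o(\sigma).$$

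Maximizing over $v$ shows that $|He_i-\chi|_m=o(\sigma)$.

Take $\eta=(\sigma^2\log K)^{1/4}\to0$. By (2.7) and (3.2), $\hat u=u$ with probability tending to one. By (2.9), inequality (2.10) applies to $F=u_i-Y_i$ with $b=C\sigma^2$ and $\nu=\zeta^2\sigma^2$, for some $\zeta\to0$. We may take $\zeta\ge\eta$. Also $EF=\bar u_i=o(\sigma)$.

The variance bound gives $u_i-Y_i=o_p(\sigma)$. The exponential bound with $\lambda=\pm(\log K)^{1/2}/(\zeta\sigma)$ gives $\|u-Y\|=o_p\{\sigma(\log K)^{1/2}\}$.

Finally, $Y_i$ is a sum of $N$ independent centered terms bounded by $C\sigma^2$. Its variance is $s_i^2\{1+O(1/K_1)\}-d^2/N\sim s_i^2\asymp\sigma^2$. Lindeberg's theorem and $e^{u_i}-1=u_i+O(u_i^2)$ complete the proof. □

## 4. One-dimensional tables.

When $d=1$, the order of the bias can be found for each individual $\boldsymbol\pi$. It is governed by $b=\|G\theta-\theta\|$, the error made by smoothing the true log probabilities linearly.

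**THEOREM 4.1.** *Let $d=1$ and $K\to\infty$ with $M^{-1}\le N/K\le M$. Assume* (A1) *and* (1.2), *and put $s=\beta^{-1/4}(\log K)^{1/2}$.*

(a) *If $b\to0$, then with probability tending to one*

$$cb-Cs\le\Delta\le C(s+b).$$

*If also $\beta\le K^{2-\varepsilon}$ for a fixed $\varepsilon>0$, the left side may be replaced by $c(s+b)$.*

(b) *If the second differences of $\theta$ are bounded by $M/K^2$, then*

$$b\le C\{\beta K^{-2}+\beta^{1/2}(|\theta_2-\theta_1|+|\theta_K-\theta_{K-1}|)\}\le C\beta^{1/2}/K.$$

(c) *If $\pi_i\propto e^{i/K}$, then $b\ge c\beta^{1/2}/K$.*

**PROOF.** For $d=1$, $(Lv)_i\ge0$ at a maximum of $v$ and $(Lv)_i\le0$ at a minimum. Hence $\|(B+tL)^{-1}\|\le2M$ for $B$ as in Lemma 2.5, and $G$ is nonnegative with row sums one, as in Simonoff's Lemma 2.5. Also $\sigma^2\asymp\beta^{-1/2}$, so $G_{ij}\le C\beta^{-1/2}$ by Lemma 2.3.

(a) Take $\eta=\frac12$. Equation (2.11) and the bound $\|f\|\le C\sigma^2$ do not use (A2). With $b_0=G\theta-\theta$ and $a\phi(\bar u)=B\bar u$, that equation gives both

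$$(B+tL)(\bar u-b_0)=f+(I-B)b_0\quad\text{and}\quad(I+tL)(\bar u-b_0)=f+(I-B)\bar u.$$

Thus $\|\bar u\|\le C(b+\sigma^2)$ and $b\le C(\|\bar u\|+\sigma^2)$. The first assertion follows from (2.7). If $\beta\le K^{2-\varepsilon}$, Lemma 2.9 also gives $\Delta\ge cs$, and the two lower bounds combine.

(b) The interior entries of $L\theta$ are at most $M/K^2$ in absolute value. The end entries are $\theta_1-\theta_2$ and $\theta_K-\theta_{K-1}$, which are $O(1/K)$ as noted in Section 2.2. Substitute in $b_0=-tGL\theta$.

(c) Here $(b_0)_1=\sum_jG_{1j}(j-1)/K$. Since $G_{1j}\le C\beta^{-1/2}$, at least half the mass of the first row lies at $j-1\ge c\beta^{1/2}$. □

If the two end differences are $O(K^{-2})$, parts (a) and (b) give Simonoff's rate (1.1) throughout (1.2).

Some boundary condition is needed. The vector in (c) satisfies all his hypotheses. Yet at his choice $\beta\asymp K^{8/5}(\log K)^{2/5}$, its error has exact order $(K^{-1}\log K)^{1/5}$, whereas (1.1) would give $(K^{-1}\log K)^{2/5}$. The discrepancy arises because his proof uses a second difference in all $K$ likelihood equations, although the two end equations contain first differences. Boundary bias of this kind is familiar for splines (Rice and Rosenblatt, 1983) and for kernel smoothing of tables (Dong and Simonoff, 1994).

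Under his hypotheses, the best rate that a nonrandom $\beta$ can guarantee is $(K^{-1}\log K)^{1/3}$. By (a) and (b), it is attained at $\beta\asymp K^{4/3}(\log K)^{2/3}$. To see that it cannot be improved, take the vector in (c). Consistency forces (1.2), by Theorem 2.2(a) and (2.12), because $K^{-1}\sum\psi_i\theta_i\to-2/\pi^2$. If $\beta\le K^{3/2}$, the error has order $s+\beta^{1/2}/K\ge c(K^{-1}\log K)^{1/3}$. If $\beta>K^{3/2}$, it is at least $cb-Cs\ge cK^{-1/4}$.

## 5. Conclusions.

Under the conditions of Theorem 2.2, the cross-product penalty gives sparse consistent estimates in every fixed dimension, and (1.2) is the exact range of admissible weights. For $d\ge2$ and $N=O(K)$, a suitable weight attains the minimax rate over the class (A1)–(A2) whenever that class can be estimated consistently.

Some questions remain. We do not know whether (A3) can be removed from Theorem 2.2 when $d\ge3$. For $d\ge2$, the factor $K^\varepsilon$ in its bias term is not claimed to be sharp. Probabilities of unequal orders and data-dependent choices of $\beta$ are not covered.
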